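# Linearly reinforced clocks and mixtures of semi-Markov processes: a characterization under censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Muliere, Secchi and Walker obtained a mixture of semi-Markov processes on a finite state space by placing a separate Pólya urn at every age of every state. We let these urns interact through deterministic, nonnegative, locally finite replacement kernels, which may connect different ages, states and colors. When sojourns are censored at a constant positive rate, we prove that the process is a mixture of semi-Markov processes if and only if its rule is equivalent to a *pooled* rule. In such a rule the urns that learn are partitioned into Pólya, beta and gamma pools. Pooled rules also generate mixtures without censoring, and we give the mixing measure. Without censoring the converse is false in general. We prove it for a single clock whose reinforcement preserves colors and which is exchangeable for every multiple of a diffuse, fully supported initial measure.

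*Keywords:* Interacting urns; Mixture of semi-Markov processes; Right censoring; Beta process; Gamma process

## 1. Introduction

Since the work of Coppersmith and Diaconis (1986), reinforcement has been used to produce mixtures of Markov chains without writing down a prior. Muliere et al. (2003) carried this program into continuous time. In their model the holding time in each state is measured by a clock made of a continuum of Pólya urns, and the next state is drawn from a further Pólya urn. Their main result, Theorem 7, says that the process is a mixture of semi-Markov processes. It concerns one replacement rule, in which a ball reinforces only its own color in its own urn.

Here we determine which replacement rules have this property when observations may be censored. A ball of either color, drawn at any age in any state, may add balls of both colors to the urns of all the clocks. The replacement kernels, specified in Section 2, are deterministic, nonnegative and locally finite. They need not be symmetric, continuous or local. If sojourns are censored at a constant positive rate, we show that a mixture is obtained exactly when the rule is equivalent to a pooled rule. The sufficiency part holds with or without censoring, identifies the mixing measure, and contains the theorem of Muliere et al. (2003) as the case of pools with one urn each.

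For inference, the result describes how far a predictive hazard of the form "weighted failures over weighted exposure" can borrow strength across ages and states while remaining Bayesian under censoring. Information can be shared completely within a pool, but it cannot be shared through overlapping windows.

Priors for semi-Markov processes have been constructed by Phelan (1990), Bulla and Muliere (2007) and, in discrete time, Arfè et al. (2021). General criteria for mixtures are given by Epifani et al. (2002) for semi-Markov processes and by Fortini and Petrone (2017) for Markov chains. Walker and Muliere (1999) and Dempsey and McCullagh (2014) characterize survival priors whose predictive hazard at an age depends only on the counts at that age. Characterizations through linear posterior means appear in Diaconis and Ylvisaker (1979) and, for Poisson vectors, in Dytso et al. (2020).

The closest result is that of Sariev and Savov (2024), which completes work of Berti et al. (2023). They show that a single measure-valued urn is exchangeable only if its normalized replacement kernel is a conditional distribution of its initial composition. Like them, we compare the two orders in which a pair of observations can arrive. In our setting, however, each age has its own denominator and the predictive law is a product integral of ratios, so both the argument and the resulting family of priors are different.

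Section 2 defines the process. Section 3 introduces pooled rules and proves that they generate mixtures. Section 4 proves the converse under censoring, which is our main contribution. Section 5 treats a clock without censoring, and Section 6 contains examples.

## 2. A continuum of interacting urns

Let $\mathscr L$ be a finite set of states and put $E=\mathscr L\times(0,\infty)$. A point $y=(i,t)$ of $E$, made of a state and an age, is called a *site*. The sets
$$I_y=\{i\}\times(0,t],\qquad I_{y-}=\{i\}\times(0,t)$$
are called *runs*. A measure on $E$ is *locally finite* if it is finite on runs. All sets and functions are Borel, and the subscript $c$ denotes the diffuse part of a measure.

Each site $x$ carries an urn, which initially contains $\alpha(dx)$ black balls and $\beta(x)>0$ white balls. During a sojourn in state $i$ the urns $(i,t)$ are sampled in order of age, and the clock rings at the first black ball. A *rule* consists of $\alpha$, $\beta$ and the following replacement scheme.

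- White draws at all the sites of a set $I$ add $V(x,I)\alpha(dx)$ black balls and $W(x,I)$ white balls to urn $x$.
- A black draw at $y$ adds $R(y,dx)$ black balls and $S(y,x)$ white balls to urn $x$.

Here $V,W,R$ are kernels of locally finite measures on $E$, and $S$ is finite and nonnegative.

A *record* $\mu$ is a finite formal sum of runs of white draws and of black draws. A sojourn ended by a ring at $y$ has the record $r_y$, consisting of the run $I_{y-}$ and a black draw at $y$. Let $\alpha_\mu,\beta_\mu$ be the contents of the urns after the additions prescribed by $\mu$. We assume that $\alpha$ and all the measures $\alpha_\mu(dx)/\beta(x)$ are locally finite.

When the sojourn following $\mu$ reaches $x$, that urn contains
$$\alpha^*_\mu(dx)=\alpha_\mu(dx)+V(x,I_{x-})\alpha(dx),\qquad \beta^*_\mu(x)=\beta_\mu(x)+W(x,I_{x-}).$$
The clock thus has hazard measure $\alpha^*_\mu(dx)/(\beta^*_\mu(x)+\alpha^*_\mu\{x\})$. The probability that it passes $y$ is the product integral
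$$\bar F_\mu(y)=\exp\Big(-\int_{I_y}\frac{\alpha^*_{\mu,c}(dx)}{\beta^*_\mu(x)}\Big)\prod_{x\in I_y}\Big(1+\frac{\alpha^*_\mu\{x\}}{\beta^*_\mu(x)}\Big)^{-1}>0. \tag{1}$$
Let $F_\mu$ be the measure on $E$ with $F_\mu(I_y)=1-\bar F_\mu(y)$. *Rescaling* an urn, that is, multiplying everything it contains or receives by a positive constant, does not change (1).

Successor states are generated as in Muliere et al. (2003). For each label $z\in E$ let $U(z)$ be a Pólya urn with colors in $\mathscr L$ and initial composition $c(z)$, and fix $\phi:E\to E$. After a ring at $x$ the next state is drawn from $U(\phi(x))$.

Finally, fix a censoring rate $\varepsilon\ge0$. Each sojourn is interrupted after an independent exponential time of rate $\varepsilon$, unless the clock has already rung. A sojourn interrupted at $y$ has the record $I_y$. The process then moves to an extra state $\partial$, waits there for a standard exponential time, and restarts from a uniformly chosen state of $\mathscr L$. One may think of an individual who is lost to follow-up and is replaced by another.

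Let $X$ be the resulting process, started from a fixed state of $\mathscr L$. We identify it with its sequence of states and holding times, so transitions from a state to itself are recorded. If $\varepsilon=0$ and a clock never rings, $X$ stays where it is. We call $X$ a *mixture of semi-Markov processes* if there are random distributions $Q_i$ such that, given these and the past, the holding time and the successor at each visit to $i$ have joint law $Q_i$. Two rules are *equivalent* if they give $X$ the same law for every $\varepsilon\geq 0$ and every choice of successor urns.

## 3. Pooled rules

A rule is *pooled* if $E$ is the disjoint union of sets of the following three kinds, and the only additions are those described.

(i) A set $E_0$ of urns which receive nothing and whose draws add nothing.

(ii) Countably many *Pólya pools*. Each has finitely many sites in every run. Its sites share one ordinary two-color Pólya urn with positive initial contents. At each site one of the two colors, fixed in advance, plays the role of black.

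(iii) A set $E_1$, divided into pools $\theta^{-1}(\vartheta)$ by a map $\theta$ into a standard Borel space $\Theta$. There are a $\sigma$-finite measure $a$ and a function $b>0$ on $\Theta$, and a kernel of nonzero locally finite measures $\kappa_\vartheta$ carried by $\theta^{-1}(\vartheta)$, such that on $E_1$
$$\alpha=\int\kappa_\vartheta\,a(d\vartheta),\qquad \beta(x)=b(\theta(x)),\qquad R(x,\cdot)=W(x,\cdot)=\kappa_{\theta(x)}.$$
Either $\kappa_\vartheta$ is diffuse (a *gamma pool*), or it is the counting measure of a set and $a\{\vartheta\}=0$ (a *beta pool*).

Updating a pooled rule gives a pooled rule. On $E_1$, a run $I$ replaces $b(\vartheta)$ by $b(\vartheta)+\kappa_\vartheta(I)$, and a black draw at $x$ replaces $a$ by $a+\delta_{\theta(x)}$. A beta pool in which a black ball is drawn becomes a Pólya pool with contents $(1,b(\vartheta))$.

We associate a prior with each pooled rule, using the following independent ingredients.

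- For each Pólya pool, take a beta variable whose parameters are the initial contents. For a site $x$ of the pool, let $p_x$ be this variable or its complement, according to which color is black at $x$.
- Take a Poisson process of points $(\vartheta,u)$. Its intensity is $a_c(d\vartheta)u^{-1}e^{-b(\vartheta)u}du$, $u>0$, over gamma pools, and $a(d\vartheta)u^{-1}(1-u)^{b(\vartheta)-1}du$, $0<u<1$, over beta pools.
- For each atom $\vartheta$ of $a$, add a point $(\vartheta,u)$, where $u$ is gamma distributed with shape $a\{\vartheta\}$ and rate $b(\vartheta)$.

Write $H(dx)=\alpha(dx)/(\beta(x)+\alpha\{x\})$ and set
$$\Lambda=H|_{E_0}+\sum_x p_x\delta_x+\sum_{(\vartheta,u)}u\,\kappa_\vartheta . \tag{2}$$
Then $\mathbb E\Lambda=H$, so $\Lambda$ is almost surely locally finite. Its atoms are smaller than one. Let $\bar G(I)$ be the product integral of $1-d\Lambda$ over the run $I$, and put $G(dx)=\bar G(I_{x-})\Lambda(dx)$. Thus $G$ specifies a random law for the ringing time in each state. We call the law of $G$ the *prior of the rule*.

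The next lemma uses the familiar posterior calculus for beta and weighted gamma processes (Hjort, 1990; Lo and Weng, 1989; James, 2002).

**Lemma 1.** *For a pooled rule, $\mathbb EG=F_0$. After an observation with likelihood $\bar G(I)$ or $G(dx)$, the posterior is the prior of the rule updated by $I$ or by $r_x$, respectively.*

**Proof.** We use two standard facts about a Poisson process $\eta$ with $\sigma$-finite intensity $n$ (see Last and Penrose, 2017). If $0<f\le1$ and $\int(1-f)\,dn<\infty$, then weighting its law by $\prod_{z\in\eta}f(z)$ gives a Poisson process with intensity $fn$. Also, for $\Phi\geq0$, Mecke's formula states that
$$\mathbb E\sum_{z\in\eta}\Phi(z,\eta)=\int\mathbb E\,\Phi(z,\eta+\delta_z)\,n(dz).$$

Put $q_\vartheta(u)=e^{-u}$ for gamma pools and $q_\vartheta(u)=1-u$ for beta pools. The terms of (2) are carried by disjoint sets. Hence $\bar G(I)$ is a constant times
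$$\prod_{x\in I}(1-p_x)\prod_{(\vartheta,u)}q_\vartheta(u)^{\kappa_\vartheta(I)}.$$
Since $1-q_\vartheta(u)^{\kappa_\vartheta(I)}\le u\kappa_\vartheta(I)$, the first fact applies. Weighting by $\bar G(I)$ therefore preserves independence, replaces $b$ by $b+\kappa(I)$, and updates the beta variables by the white draws in $I$. This proves the assertion about runs.

Let $\mathbb E_x$ refer to the prior after a black draw at $x$. For $\Phi\ge0$ we have
$$\mathbb E\int\Phi(x,\Lambda)\Lambda(dx)=\int\mathbb E_x\Phi(x,\Lambda)\,H(dx).$$
For the beta and gamma variables this is size biasing. For the Poisson part it is Mecke's formula: the added point has $u$ distributed as gamma$(1,b)$ or beta$(1,b)$. Consequently the posterior after a ring at $x$ is $\mathbb E_x$ weighted by $\bar G(I_{x-})$, as asserted, and
$$\mathbb EG(dx)=\mathbb E_x[\bar G(I_{x-})]\,H(dx).$$

For $x\in E_1$ and $\vartheta=\theta(x)$, direct integration gives
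$$\frac{\mathbb E_x\bar G(I_{x-})}{\mathbb E\bar G(I_{x-})}=\frac{b(\vartheta)}{b(\vartheta)+\kappa_\vartheta(I_{x-})}.$$
So $\mathbb EG$ and $F_0$ have the same hazard measure on $E_1$. At a site of a Pólya pool, both hazards equal the proportion of black balls after the run $I_{x-}$. On $E_0$ both equal $H$. Hence $\mathbb EG=F_0$. □

Given $G$, only countably many labels $z$ satisfy $G(\phi^{-1}\{z\})>0$. For these labels let $\pi_z$ be independent Dirichlet vectors with parameters $c(z)$. For every other label let $\pi_z$ be $c(z)$ normalized to a probability vector.

**Theorem 2.** *For a pooled rule and any $\varepsilon\ge0$, the process $X$ is a mixture of semi-Markov processes. For $i,j\in\mathscr L$ one may take*
$$Q_i(dt,j)=e^{-\varepsilon t}\,G(\{i\}\times dt)\,\pi_{\phi(i,t)}(j),\qquad Q_i(dt,\partial)=\varepsilon e^{-\varepsilon t}\,\bar G(I_{(i,t)})\,dt, \tag{3}$$
*with any missing mass assigned to an infinite holding time.*

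**Proof.** Construct a process by first drawing $G$ and then using conditionally independent ringing times with law $G$. Generate interruptions and successors as for $X$. The probabilities used for these two steps are functions of the observed past and contribute no factor involving $G$ to the likelihood. By Lemma 1 and induction, the predictive law of the clock after the record $\mu$ is $F_\mu$. The process therefore has the law of $X$.

Now condition on $G$. Almost surely, no urn $U(z)$ with $G(\phi^{-1}\{z\})=0$ is sampled twice, so a draw from such an urn has law $\pi_z$. The colors of each remaining urn may be generated in advance as a conditionally independent sample from a Dirichlet vector $\pi_z$. Given $G$ and these vectors, the process is semi-Markov with kernel (3). □

**Remark 3.** The rule of Muliere et al. (2003) is $V=S=0$ and $R(x,\cdot)=W(x,\cdot)=\delta_x$, with $\varepsilon=0$. Each atom of $\alpha$ is a Pólya pool and every other site is a beta pool. Formula (2) then gives independent beta-Stacy processes (Walker and Muliere, 1997). If a cumulative hazard in their model diverges at a finite age, one first sends that age to infinity by a change of scale. Thus Theorem 2 contains their Theorem 7.

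## 4. The characterization under censoring

In Lemmas 4–6 we fix an arbitrary rule and assume that $\varepsilon>0$ and that $X$ is a mixture of semi-Markov processes. We first express this assumption as a Bayes formula for the clocks alone.

**Lemma 4.** *There is a random measure $G$ on $E$, of mass at most one in each state, with the following property. Put $\bar G(I)=1-G(I)$. For all runs $I^1,\dots,I^n$ and all $y$,*
$$\mathbb E\Big[\prod_{k=1}^pG(dx_k)\prod_{l=1}^n\bar G(I^l)\;\bar G(I_y)\Big]=\bar F_\mu(y)\;\mathbb E\Big[\prod_{k=1}^pG(dx_k)\prod_{l=1}^n\bar G(I^l)\Big] \tag{4}$$
*as measures in $(x_1,\dots,x_p)$, where $\mu=\sum_k r_{x_k}+\sum_l I^l$ and $p,n\geq0$.*

**Proof.** Every sojourn ends, so some state of $\mathscr L$ is visited infinitely often. Given $Q$, the holding times in each state can be read from an independent, identically distributed sequence of positive variables. Hence the total time spent in $\mathscr L$ is infinite. There are then infinitely many interruptions, and every state is visited infinitely often. By the law of large numbers, $Q$ is a function of the path and $Q_\partial$ is the prescribed deterministic law.

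At each visit to $i\in\mathscr L$, the predictive law $\hat Q_i$ satisfies
$$\hat Q_i((0,t]\times\{\partial\})=\varepsilon\int_0^t\hat Q_i(\text{holding time}>s)\,ds.$$
This law is the conditional expectation of $Q_i$ given the past. By martingale convergence, $Q_i$ satisfies the same linear relation almost surely.

For $x=(i,t)$ and $j\in\mathscr L$, put $G(dx,j)=e^{\varepsilon t}Q_i(dt,j)$, and let $G=\sum_jG(\cdot,j)$. Integration by parts gives
$$Q_i(\text{holding time}>t)=e^{-\varepsilon t}\bar G(I_x),\qquad Q_i(dt,\partial)=\varepsilon e^{-\varepsilon t}\bar G(I_x)\,dt.$$

Consider paths with rings at $x_1,\dots,x_p$, having successors $j_1,\dots,j_p$, and with $n$ interrupted sojourns in the states of $I^1,\dots,I^n$. Insert an auxiliary interrupted sojourn at the start and after each ring. Since a restart can lead to any state, all these sojourns fit into one path, which can then enter the state of $y$.

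Compute the probability that this last sojourn passes $y$, once from the rule and once from the mixture. After cancelling deterministic factors we obtain (4), with $G(dx_k,j_k)$ in place of $G(dx_k)$ and with the auxiliary runs included. This holds for Lebesgue almost all ages of interruption.

Through such ages, let the auxiliary runs shrink to the empty set and let the other runs converge monotonically to $I^1,\dots,I^n$. By dominated convergence in (1), $\bar F_\mu(y)$ converges for every $x_1,\dots,x_p$. Bounded convergence then applies to both sides of the identity. Summing over $j_1,\dots,j_p$ proves (4). □

Let $D$ be the set of atoms of $\alpha$. Let $\mathscr M$ consist of the sums of runs and of rings at sites of $D$. For $\mu\in\mathscr M$, let $\ell_\mu$ be the product of the corresponding factors $\bar G(I)$ and $G\{x\}$, and put $M(\mu)=\mathbb E\ell_\mu$. By (4),
$$M(\mu+I_y)=M(\mu)\bar F_\mu(y),\qquad \mathbb E[\ell_\mu G(dx)]=M(\mu+I_{x-})\frac{\alpha^*_\mu(dx)}{\beta^*_\mu(x)+\alpha^*_\mu\{x\}}. \tag{5}$$
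Induction gives $M>0$. Since $\ell_\mu\le1$, we also have $\alpha_\mu\ll\mathbb EG\ll\alpha$. In particular $R(y,\cdot)\ll\alpha$ for $y\in D$, and we fix finite densities for these measures.

Define $A_x(\mu)$ to be $\alpha_\mu\{x\}$ if $x\in D$, and the resulting density $d\alpha_\mu/d\alpha$ at $x$ otherwise. Put $B_x(\mu)=\beta_\mu(x)$ and $C_x=A_x+B_x$. If $T$ is one of these contents and $e$ consists of white draws and of draws in $D$, then
$$T(\mu+e)=T(\mu)+T[e],$$
where the increment $T[e]\ge0$ does not depend on $\mu$.

We shall treat contents as polynomials. Let $\mathscr M_0$ be the countable set of records generated by the runs $I_y$ of rational length and by $I_{y-},I_y,r_y$ for $y\in D$. On $\mathscr M_0$ each content is an affine function of the multiplicities of the generators, with nonnegative coefficients and positive constant term. Each identity below involves finitely many contents, so we can restrict to finitely many generators without creating new linear relations among them. An identity valid on $\mathscr M_0$ is then an identity of rational functions, and unique factorization applies. Two nonconstant affine functions are called *parallel* if their linear parts are proportional.

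A locally finite measure is determined by its values on runs of rational length. Hence a linear relation between linear parts of contents also holds for all their increments. In particular, proportionality of two contents is unaffected by a common shift $\mu\mapsto\mu+e$.

Call $x$ *static* if $A_x$ and $B_x$ are proportional, and *active* otherwise. At an active site, an addition $e$ that leaves the function $A_x/B_x$ unchanged is null, because it satisfies $A_x[e]B_x=B_x[e]A_x$.

**Lemma 5.** *After rescaling, the active sites of $D$ split into classes which behave as Pólya pools under all records in $\mathscr M$. For $\alpha$-almost every active $y\notin D$, draws in $D$ add nothing to urn $y$.*

**Proof.** Let $e$ be a draw at $x\in D$, and let $T\in\{A_x,B_x\}$ be the content of the color drawn. Define $f$ and $T'$ likewise at $y\in D$. Put $\nu=\mu+I_{x-}+I_{y-}$. Computing $M(\nu+e+f)$ from (5) in the two orders gives
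$$\Big(1+\frac{T'[e]}{T'}\Big)\Big(1+\frac{C_x[f]}{C_x}\Big)=\Big(1+\frac{T[f]}{T}\Big)\Big(1+\frac{C_y[e]}{C_y}\Big), \tag{6}$$
with all contents evaluated at $\nu$.

*A single atom.* Let $x=y$ be active and put $p=A_x/C_x$. Write $\bullet$ and $\circ$ for the black and white draws at $x$. If $p(\nu+\bullet)=p(\nu)$ for $\mu=0$, then
$$M(2r_x)M(2I_{x-})=M(r_x+I_{x-})^2 .$$
By the equality case of the Cauchy–Schwarz inequality, $G\{x\}$ is then a constant multiple of $\bar G(I_{x-})$. By (5), $x$ would be static. Thus a black draw at $x$ changes $p$.

Taking $e=\bullet$ and $f=\circ$ in (6) yields
$$p(\nu)\{p(\nu+\bullet)-p(\nu)\}+(1-p(\nu))\{p(\nu+\circ)-p(\nu)\}=0.$$
If the linear parts of $A_x$ and $B_x$ were linearly dependent, $p$ would be a strictly monotone function of $C_x$. The two differences would have the same sign, so both would vanish, which we have excluded. Hence $A_x,B_x,C_x$ are nonconstant and pairwise nonparallel.

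*Two atoms.* Let $x$ be active and suppose that $C_x[f]>0$. If $y$ were static, (6) would reduce to $C_x[f]/C_x=T[f]/T$, which is impossible. So $y$ is active.

By unique factorization, (6) holds separately for the factors in each parallel class; no constant appears, because every factor tends to one at infinity. In the class of $C_x$ the left side exceeds one. Therefore $C_y$ belongs to this class, while $T$ and $T'$ do not. It follows that
$$\frac{C_x[f]}{C_x}=\frac{C_y[e]}{C_y}>0,\qquad \frac{T'[e]}{T'}=\frac{T[f]}{T}. \tag{7}$$
This holds for both choices of $e$ and then, exchanging $x$ and $y$, for both choices of $f$.

We may take $y=x$, since $C_x[\bullet]>0$. Then (7) gives $C_x[\bullet]=C_x[\circ]$ and $B_x[\bullet]=A_x[\circ]=0$. Rescale each active atom so that a draw from it adds to it one ball of the color drawn.

For general $y$ as above and each $e$, we have $T'[e]>0$ for some $T'$. By (7) this $T'$ is proportional to $T$. Since $C_y$ is also proportional to $C_x$, we get $\{A_y,B_y\}=\{kA_x,kB_x\}$ for a single constant $k>0$. Then $C_y[e]=k$ and $C_x[f]=1/k$, and (7) forces $k=1$.

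Put two active atoms in the same class when their unordered pairs of contents coincide. A draw within a class adds one ball to the content drawn, and draws at other sites of $D$ add nothing to that class. The class of $x$ has at most $C_x[I]<\infty$ sites in a run $I$.

*Atoms and other sites.* Let $x\in D$ and now put $\nu=\mu+I_{x-}$. Computing $M(\nu+e+I_y)$ in the two orders gives
$$\frac{\bar F_{\nu+e}(y)}{\bar F_\nu(y)}=\frac{(T/C_x)(\nu+I_y)}{(T/C_x)(\nu)}.$$
The left side has no jumps outside $D$. If $x$ is active, the measure $C_x[dy]$ of additions by white draws therefore has no atoms outside $D$. Taking logarithmic differentials on $E\setminus D$, we obtain
$$\Big\{\frac{A_y}{B_y}(\nu+e+I_{y-})-\frac{A_y}{B_y}(\nu+I_{y-})\Big\}\alpha(dy)=\frac{C_x[dy]}{C_x(\nu+I_y)}-\frac{T[dy]}{T(\nu+I_y)}. \tag{8}$$

Take densities with respect to $\alpha+C_x[\cdot]$. Since $\mathscr M_0$ is countable, (8) gives an identity of rational functions at almost every $y$. Where $C_x[dy]$ has positive density, so does $T[dy]$ for some $T$. The right side then has two nonparallel poles, whereas all poles on the left are parallel to $B_y$. Hence $C_x[\cdot]$ vanishes outside $D$, which completes the first assertion.

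The left side of (8) thus vanishes for active $x$. It also vanishes for static $x$, because $T/C_x$ is then constant. So $e$ leaves $A_y/B_y$ unchanged for almost every $y\notin D$, and the second assertion follows. □

For $x,y\notin D$, put $\nu=\mu+I_{x-}+I_{y-}$ and abbreviate
$$A=A_x(\nu),\quad B=B_x(\nu),\quad A'=A_y(\nu),\quad B'=B_y(\nu),$$
$$A^+=A+V(x,\{y\}),\qquad B^+=B+W(x,\{y\}).$$

**Lemma 6.** *For every $\mu\in\mathscr M_0$, the signed measure*
$$\alpha(dx)\,\frac{A\,W(x,dy)-B\,V(x,dy)}{BB^+} \tag{9}$$
*is symmetric on $(E\setminus D)^2$. Moreover, $V(x,\cdot)=0$ for $\alpha$-almost every active $x\notin D$.*

**Proof.** Write $h_x=A_x/B_x$. For $x\notin D$, (5) gives
$$\mathbb E[\ell_\mu G(dx)\bar G(I_y)]=M(\mu+I_{x-}+I_y)\,h_x(\mu+I_{x-}+I_y)\,\alpha(dx). \tag{10}$$
Outside $D$, the first factor on the right is continuous in $y$, with differential $-M(\nu)h_y(\nu)\alpha(dy)$. By the product rule, (9) equals
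$$\frac{\mathbb E[\ell_\mu G(dx)G(dy)]}{M(\nu)}-h_x(\nu)h_y(\nu)\,\alpha(dx)\alpha(dy).$$
Both terms are symmetric and finite on products of runs. This proves the first assertion.

Next compare (10) with (4) for the record $\mu+r_x$. For almost every $x\notin D$,
$$\frac{\bar F_{\mu+r_x}(y)}{\bar F_{\mu+I_{x-}}(y)}=\frac{h_x(\mu+I_{x-}+I_y)}{h_x(\mu+I_{x-})}. \tag{11}$$
By countability and right continuity, this holds simultaneously for all $\mu\in\mathscr M_0$ and all $y$. Let $x$ be active and put $s=S(x,y)$. By Lemma 5 we may assume $V(x,D)=0$. We exclude in turn the atomic, singular and absolutely continuous parts of $V(x,\cdot)$.

*The atomic part.* The jump of (11) at $y\notin D$ gives
$$\frac{B'+s+R(x,\{y\})}{B'+s}\cdot\frac{A^+}{A}=\frac{B^+}{B}.$$
Suppose $V(x,\{y\})>0$. The left side exceeds one, so $B^+/B$ is not constant. The functions $A$ and $A^+$ are nonconstant and not proportional to each other. Since $x$ is active, $A$ is not proportional to $B$, nor $A^+$ to $B^+$. Unique factorization forces $A\propto B'+s+R(x,\{y\})$ and $A^+\propto B'+s$. The left side is then constant, a contradiction.

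*The singular part.* The diffuse part of the logarithmic differential of (11), outside $D$, is
$$\frac{A'\alpha(dy)+R_c(x,dy)}{B'+s}+\frac{V(x,dy)}{A}=\frac{A'\alpha(dy)}{B'}+\frac{W_c(x,dy)}{B}. \tag{12}$$
On an $\alpha$-null set, taking densities with respect to a common dominating measure gives an identity
$$\frac{\rho}{B'+s}+\frac vA=\frac wB,\qquad \rho,v,w\ge0 .$$
If $v>0$, the left side has a pole at $A=0$, since a pole of the first term there would have a coefficient of the same sign. The right side has no such pole. Hence $V(x,\cdot)\ll\alpha$.

*The absolutely continuous part.* Now let $\rho,v,w$ be jointly measurable densities, evaluated at $(x,y)$, of the parts of $R,V,W$ that are absolutely continuous with respect to $\alpha$. Let $v',w'$ be the values at $(y,x)$. From (12) and the symmetry of (9), for $\alpha\otimes\alpha$-almost every pair,
$$\frac{A'+\rho}{B'+s}+\frac vA=\frac{A'}{B'}+\frac wB,\qquad \frac{Aw-Bv}{B^2}=\frac{A'w'-B'v'}{B'^2}. \tag{13}$$

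Suppose $v>0$. The pole at $A=0$ in the first identity requires $A\propto B'$ or $A\propto B'+s$. In either case $B'$ is nonconstant. The left side of the second identity is nonzero because $x$ is active. Its right side therefore has a pole at $B'=0$, so $B\propto B'$. It follows that $s>0$ and $A\propto B'+s$. Thus
$$A=kB+d\qquad\text{for constants }k,d>0 .$$

The left side of the first identity now has no pole at $B'=0$. Neither has the right side, so
$$A'=k'B'-d'$$
for a constant $k'$, where $d'=wB'/B\ge0$ is constant. These relations give $V(x,\cdot)=kW(x,\cdot)$ and $V(y,\cdot)=k'W(y,\cdot)$. Outside a null set of pairs we therefore have $v=kw$ and $v'=k'w'$, and in particular $w>0$. The second identity in (13) becomes
$$\frac{d\,w}{B^2}=-\frac{d'w'}{B'^2}.$$
Its left side is positive and its right side is not. Hence $v=0$ almost everywhere. □

The remaining symmetry produces the pools. The next lemma does not use the standing assumptions of this section. We extend $K(x,\cdot)$ additively to sums of runs.

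**Lemma 7.** *Let $\gamma$ be a diffuse locally finite measure on $E$, and let $K$ be a kernel of locally finite measures. Put*
$$N_x=1+K(x,\mu+I_{x-}+I_{y-}),\qquad N_x^+=N_x+K(x,\{y\}).$$
*Suppose that*
$$m_\mu(dx,dy)=\frac{\gamma(dx)K(x,dy)}{N_xN_x^+}$$
*is symmetric whenever $\mu$ is a sum of runs $I_z$ of rational length. Then there is a set $E_1\subseteq\{x:K(x,\cdot)\neq0\}$, of full $\gamma$-measure in that set, which carries a system of beta and gamma pools with $\alpha/\beta=\gamma$ and $W(x,\cdot)/\beta(x)=K(x,\cdot)$ on $E_1$.*

**Proof.** The $\sigma$-finite measure $m(dx,dy)=\gamma(dx)K(x,dy)$ has the same null sets as $m_0$, and hence as its own transpose. Let $g$ be its density with respect to that transpose. Define $N_y,N_y^+$ by exchanging $x$ and $y$. For $m$-almost every pair,
$$N_xN_x^+=g(x,y)\,N_yN_y^+$$
as polynomials in $\mu$, and all four factors are nonconstant.

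Unique factorization gives $K(y,\cdot)=kK(x,\cdot)$ and $\{N_y,N_y^+\}=\{kN_x,kN_x^+\}$ for some $k>0$. Comparing the smaller members, we get $N_y=kN_x$. Subtracting the terms that involve $K$ gives $k=1$. Consequently $g=1$, so $m$ is symmetric, and
$$K(y,\cdot)=K(x,\cdot),\qquad K(x,\{y\})=K(y,\{x\})=K(x,\{x\})\qquad m\text{-a.e.} \tag{14}$$

Set $\theta(x)=K(x,\cdot)$. Let $\Theta$ be the Borel set of nonzero locally finite measures $\vartheta$ which are carried by $\theta^{-1}(\vartheta)$ and for which $\vartheta\{y\}$ is $\vartheta$-almost everywhere constant. By (14), $E_1=\theta^{-1}(\Theta)$ has the required full measure. Each $\vartheta\in\Theta$ can be written as $\kappa_\vartheta/b(\vartheta)$ with $\kappa_\vartheta$ diffuse or a counting measure. Here we take $b=1$ in the first case, and $b$ equal to the reciprocal of the common atom size in the second.

Choose a jointly measurable $\omega(\vartheta,y)>0$ with $\int\omega(\vartheta,y)\vartheta(dy)=1$. Let $a$ be the image under $\theta$ of $\omega(\theta(x),x)\gamma(dx)$ on $E_1$. For $f\ge0$, the symmetry of $m$ and (14) give
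$$\int\vartheta(f)\,a(d\vartheta)=\iint\omega(\theta(x),x)f(y)\,dm=\iint\omega(\theta(x),y)f(x)\,dm=\int_{E_1}f\,d\gamma .$$
Thus $\gamma=\int b(\vartheta)^{-1}\kappa_\vartheta\,a(d\vartheta)$ on $E_1$. Since $\gamma$ is locally finite, $a$ is $\sigma$-finite. Since $\gamma$ is diffuse, $a\{\vartheta\}=0$ whenever $\kappa_\vartheta$ is a counting measure. These are the conditions in (iii). □

**Theorem 8.** *Let $\varepsilon>0$. The process $X$ is a mixture of semi-Markov processes if and only if its rule is equivalent to a pooled rule. In that case the mixing measure is given by (2) and (3).*

**Proof.** Sufficiency is Theorem 2.

For necessity, let $\gamma$ be the restriction of $\alpha/\beta$ to $E\setminus D$. Put $K(x,\cdot)=W(x,\cdot)/\beta(x)$ at active sites outside $D$, and $K(x,\cdot)=0$ elsewhere. By Lemmas 5 and 6, $A_x\equiv1$ and $K(x,D)=0$ at almost every active $x\notin D$. At static sites the numerator of (9) vanishes. Hence, for sums of runs of rational length, (9) is the measure $m_\mu$, and Lemma 7 applies.

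Form a pooled rule from the Pólya pools of Lemma 5 and the beta and gamma pools of Lemma 7. Put all other sites in $E_0$, with their original contents. The given rule and the pooled rule have the same $\bar F_\mu$ whenever $\mu$ is a sum of runs.

Let $G^\circ$ have the prior of the pooled rule. By Lemma 1 it satisfies (4) for that rule. Iterating (4) with $p=0$ shows that $\bar G$ and $\bar G^\circ$ have the same mixed moments. These variables are bounded, so $G$ and $G^\circ$ have the same law.

For either rule, (4) also shows by induction that the product of the clock probabilities $F_\mu(dx)$ and $\bar F_\mu(y)$ along a finite path is the measure $\mathbb E[\prod G(dx_k)\prod\bar G(I^l)]$. This product is therefore the same for both rules. The other factors in the law of a path come from the interruptions and the successor urns, and do not involve the rule. Hence the rules are equivalent. □

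**Corollary 9.** *If a rule generates a mixture of semi-Markov processes for one $\varepsilon>0$ and one choice of successor urns, it does so for every $\varepsilon\ge0$ and every choice of successor urns.*

## 5. A reinforced renewal process without censoring

Let $\varepsilon=0$ and let there be one state, so that $E=(0,\infty)$. When the holding times $\tau_1,\tau_2,\dots$ are finite, being a mixture means that they are exchangeable. The rule of Muliere et al. (2003) preserves colors, and it remains exchangeable when $\alpha$ is multiplied by a constant. For diffuse $\alpha$ of full support, these two properties can take the place of censoring.

**Theorem 10.** *In this setting, let $V=S=0$, and let $\alpha$ be diffuse and charge every open interval. Suppose that, for every $\lambda>0$, replacing $\alpha$ by $\lambda\alpha$ gives almost surely finite, exchangeable holding times. Then $\{\tau_n\}$ has the law generated by a pooled rule without Pólya pools.*

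**Proof.** Rescale so that $\beta=1$. For a sum $\mu$ of runs put
$$J_\mu(y)=\int_{I_y}\frac{\alpha(dt)}{1+W(t,\mu+I_{t-})}.$$
By (1), the part of the law of $(\tau_1,\dots,\tau_n)$ that is absolutely continuous with respect to $\alpha^{\otimes n}$ has density
$$P_{x_1,\dots,x_n}(\lambda)\,\exp\Big(-\lambda\sum_{k=1}^nJ_{I_{x_1-}+\dots+I_{x_{k-1}-}}(x_k)\Big),$$
where $P_{x_1,\dots,x_n}$ is a nonzero polynomial with nonnegative coefficients. This density is almost everywhere symmetric. Letting $\lambda\to\infty$ through the integers shows that the sum in the exponent is almost everywhere symmetric too.

Since $\alpha$ has full support, we may take limits from the right in all coordinates. We obtain
$$J_\mu(x)+J_{\mu+I_x}(y)=J_\mu(y)+J_{\mu+I_y}(x) \tag{15}$$
for all $x,y$ and all sums $\mu$ of runs $I_z$. With $\gamma=\alpha$ and $K=W$ we have
$$m_\mu(I_x\times I_y)=J_\mu(x)-J_{\mu+I_y}(x),$$
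so (15) is the hypothesis of Lemma 7. Complete the resulting pools to a pooled rule by putting the remaining sites in $E_0$, and rescale it to have $\beta=1$. It has the same $\alpha$. Its kernels $W^\circ,R^\circ$ satisfy $W^\circ(t,\cdot)=W(t,\cdot)$ for $t$ outside an $\alpha$-null set $Z$.

It remains to identify $R$. For each $\lambda$ both rules are exchangeable, the pooled one by Theorem 2, and they give the same law to $\tau_1$. So they give the same law to $\tau_2$. Let $\Psi_x(y)$ be the factor of $\bar F_{r_x}(y)$ contributed by $R(x,\cdot)$ in (1), and define $\Psi^\circ_x(y)$ similarly. These factors do not depend on $\lambda$. Equating the two probabilities of $\{\tau_2>y\}$, and using the left limit in $x$ of (15), we get
$$\int\frac{\Psi_x(y)-\Psi^\circ_x(y)}{1+W(x,I_{x-})}\,e^{-\lambda J_{I_y}(x)}\,\alpha(dx)=0,\qquad\lambda>0,$$
and the integrals converge absolutely.

The function $x\mapsto J_{I_y}(x)$ is continuous and strictly increasing. By uniqueness of Laplace transforms, $\Psi_x(y)=\Psi_x^\circ(y)$ for almost every $x$, first for rational $y$ and then for all $y$ by right continuity. Under either rule the law of $\tau_2$ is absolutely continuous with respect to $\alpha$, so $R(x,Z)=R^\circ(x,Z)=0$ for almost every $x$. Formula (1) now gives $R(x,\cdot)=R^\circ(x,\cdot)$ for almost every $x$.

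Each $\tau_n$ almost surely avoids the exceptional set. Hence the predictive distributions of the two rules agree along almost every path. □

## 6. Examples and concluding remarks

### 6.1. Sharing information between clocks

Divide $E$ into countably many sets of positive Lebesgue measure and make each a gamma pool, with $\kappa_\vartheta$ the restriction of Lebesgue measure. The holding-time laws are then absolutely continuous, so ties do not occur. The laws of two states are dependent whenever a pool with $a\{\vartheta\}>0$ has positive measure in both.

For a discrete example, let $\theta(i,t)$ be $t$ modulo one, with values in $(0,1]$. Take $\kappa_\vartheta$ to be counting measure on $\theta^{-1}(\vartheta)$, $a$ to be Lebesgue measure and $b=1$. All states then share one periodic random hazard, built from a beta process.

### 6.2. Overlapping windows

The proof of Theorem 8 gives a simple test. If $\varepsilon>0$ and $X$ is a mixture then, after removing an $\alpha$-null set, any two active sites $x,x'\notin D$ have measures $W(x,\cdot)$ and $W(x',\cdot)$ that are either proportional or mutually singular.

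For instance, take one state, $\alpha$ equal to Lebesgue measure, $\beta=1$ and $V=0$. Let $W(x,\cdot)$ be Lebesgue measure on $(x-1,x+1)\cap(0,\infty)$, so that exposure is counted in a moving window. The test fails. Hence no choice of $R$ and $S$ makes this process a mixture when $\varepsilon>0$.

### 6.3. The role of censoring

Take one state, $\varepsilon=0$, $\alpha$ equal to Lebesgue measure, $\beta=1$ and $V=S=0$. For $1<t<2$ let
$$W(t,\cdot)=(2-t)\delta_1+(t-1)\delta_2,$$
and let $R(t,\cdot)$ be Lebesgue measure on $(1,2)$. Let both kernels vanish for other $t$. After $n$ holding times in $(1,2)$ and $m$ beyond $2$, the hazard rate is one outside $(1,2)$ and equals
$$\frac{1+n}{(1+n)(2-t)+1+m}\qquad\text{for }1<t<2 .$$

This is the predictive hazard of the prior which has unit hazard outside $(1,2)$ and satisfies
$$\bar G(I_t)=e^{-1}\{1-p(t-1)\},\qquad 1\le t\le2,$$
with $p$ uniform on $(0,1)$. The holding times are therefore exchangeable. Here $-\log\bar G(I_{3/2})$ is bounded and nonconstant. Under a pooled prior it is a sum of independent nonnegative variables, each of which is constant or unbounded. By uniqueness of the de Finetti measure, no pooled rule generates this process.

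Thus the condition $\varepsilon>0$ cannot be dropped from Theorem 8, and a single value of $\lambda$ does not suffice in Theorem 10. We have not classified the rules that generate mixtures only in the absence of censoring.
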